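\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\AM}{\mathsf{AM}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mrg}{\mathit{margin}}
\newcommand{\val}{\mathit{val}}
\newcommand{\secret}{\mathit{secret}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\wt}{\mathit{wt}}

\title{Differentially Private Tasks with No Efficiently Verifiable Solution,\\
Unless the Polynomial Hierarchy Collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
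Checking that a given program is differentially private is intractable, but a
programmer whose code is rejected can write different code. So we ask whether
every task with an efficient private solution has an efficient solution that a
verifier accepts. We give four conditional negative answers, using tasks built
for the purpose. Fix any small constant $\gamma>0$.
(\emph{i})~There is a family of tasks on $n$ records that polynomial-size
circuits solve with $(\ln 2)$-differential privacy. Unless $\coNP\subseteq\AM$,
which would collapse the polynomial hierarchy, no sound proof system has
polynomial-size solutions and proofs for the whole family, even at privacy level
$n^{1-\gamma}$. If Arthur--Merlin proofs are allowed, this assumption is also
necessary.
(\emph{ii})~Under the same assumption, the obstacle already affects the Laplace
mechanism. At $\eps=n^{-\gamma}$ it answers a family of efficiently computable
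queries with error $O(n^\gamma)$, while efficiently verifiable programs cannot
achieve error $n^{1-\gamma}$ on the whole family.
(\emph{iii})~Assuming derandomization and a standard conjecture in proof
complexity, the first separation also holds for uniform programs and proofs of
any length.
(\emph{iv})~Assuming that discrete logarithms are hard, some interactive task has
an efficient private solution, but no efficient solution has an efficiently
computable winning coupling strategy.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy~\cite{DMNS06} is easy to get wrong, and a long line of work
aims to check it mechanically. This work has advanced by covering more
algorithms. Type systems first handled programs built by
composition~\cite{RP10}. Approximate couplings~\cite{BGGHS16} and randomness
alignments~\cite{ZK17} reached the Sparse Vector mechanism. Albarghouthi and
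Hsu~\cite{AH18} then cast coupling proofs as \emph{winning coupling strategies}
and showed how to synthesize and verify them automatically.

The natural end point of this progression is a verifier that costs the algorithm
designer nothing. It need not accept every private program. It is enough that
whenever a task has an efficient private solution, the verifier accepts
\emph{some} efficient solution. We call this \emph{extensional completeness}.

Other undecidable properties do have such verifiers. A polynomial-time program
can be given a clock, after which its running time is evident. A program whose
output does not depend on a secret can begin by erasing the secret, after which
its security is evident. We show that differential privacy admits no such
rewriting, unless the polynomial hierarchy collapses.

\subsection{State of the Art on the Limits of Verification}

Two kinds of limits are known. Neither settles extensional completeness.

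\begin{description}
\item[Hardness for a given program.]
Deciding privacy is $\coNP^{\#\mathsf P}$-complete for loop-free Boolean
programs~\cite{GNP20}, $\mathsf{PSPACE}$-complete with loops~\cite{BGG22}, and
undecidable for richer languages~\cite{BCJSV20}. These results concern one
program text. They leave open that another program does the same job and has an
easy proof.

\item[Black-box wrappers.]
One can enforce privacy for an untrusted function while remaining accurate when
the function has low sensitivity~\cite{JR13,LRSS25}. There are strong lower
bounds on the number of queries this takes. They do not apply to someone who
reads the code, thinks for as long as needed, and writes a new program.
\end{description}

Efficiency is essential to the question. The Lipschitz extension
$x\mapsto\min_{x'}\big(f(x')+\mathit{dist}(x,x')\big)$ has sensitivity one for an
obvious reason, and it equals $f$ whenever $f$ has sensitivity one. A similar
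extension exists for mechanisms~\cite{BCSZ18}. Evaluating these extensions
directly takes exponential time.

\subsection{Our Approach: Making Accuracy Part of a Refutation}

\paragraph{Tasks from Formulas.}
We turn a Boolean formula $\varphi$ into a task. If $\varphi$ is unsatisfiable,
the task has an efficient private solution. If $\varphi$ is satisfiable, it has
no private solution at all. Accuracy can be tested by sampling. A privacy proof
for \emph{any} accurate program is therefore a refutation of $\varphi$, however
that program was written.

\paragraph{Secret Sharing with Pairwise Checks.}
The records are shares of a secret, and the task is to reconstruct it. A linear
code ties $\varphi$ to the number of shares that must change to alter the secret.
The main difficulty is that the solution must be private on all databases,
including corrupted ones, and decoding a general linear code is hard. We avoid
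decoding by using shares that can be checked two at a time. A maximum matching
then measures how corrupted a database is.

\paragraph{Couplings and Commitments.}
The method of~\cite{AH18} has two phases: it synthesizes a strategy, and then
verifies that the strategy wins. The reduction above obstructs the second phase.
We also give an obstruction to the first. An efficient strategy explains the
output of a run on one database as the output of a run on a neighbor. We build a
task for which such explanations break a cryptographic commitment.

\subsection{Outline and Contributions}

We begin with an illustration (\S\ref{sec:example}) and definitions
(\S\ref{sec:prelims}). Our results follow, for any constant $\gamma\in(0,1/2)$.
\begin{itemize}
\item We reduce unsatisfiability to the existence of an efficient private
solution of a task, with a gap of $n^{1-\gamma}$ in the privacy level
(\S\ref{sec:codes} and \S\ref{sec:tasks}).

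\item We prove that an extensionally complete verifier exists, even with this
loss in privacy, if and only if $\coNP\subseteq\AM$. Here verifiers may be
Arthur--Merlin protocols. The lower bound also covers approximate privacy with
$\eps\le n^{\gamma/2}$ and $\delta\le 2^{-n^\gamma}$ (\S\ref{ssec:main}).

\item Under the same assumption, we extend the lower bound to a single
sensitivity-one query at $\eps,\delta\le n^{-\gamma}$ (\S\ref{ssec:laplace}).
Under two conjectures stated in \S\ref{ssec:uniform}, we extend it to uniform
programs and proofs of unbounded length.

\item Assuming that discrete logarithms are hard, we give an interactive task
with an efficient private solution, but with no efficient solution that has an
efficient winning coupling strategy (\S\ref{sec:couplings}).
\end{itemize}
We discuss earlier work, and the ideas we take from it, in \S\ref{sec:related}.

\section{Motivation and Illustration}\label{sec:example}

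\paragraph{A Hard Program with an Easy Replacement.}
Fix a formula $\varphi$. Consider a program that prints the whole database if
some record satisfies $\varphi$, and otherwise returns a count with Laplace
noise. It is private exactly when $\varphi$ is unsatisfiable, so it is hard to
verify. But in that case the first branch is dead code. Deleting it gives an
equivalent program with a one-line privacy proof. Nobody has to prove that the
two programs are equivalent, because only privacy is being verified. To resist
rewriting, the formula has to be built into the task.

\paragraph{Two Ways to Share a Secret.}
Suppose that $n$ records are shares of a random $k$-bit secret $y$, and that the
task is to output $y$.
\begin{enumerate}
\item If every record is a copy of $y$, the task is easy once $n$ is a large
enough multiple of $k$. We release the majority value with a probability that
grows with its lead, and otherwise release a random string.
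\item If the records are random subject to having XOR equal to $y$, the task is
impossible. Changing one record gives an equally typical database with any secret
we like, so an $\eps$-private program succeeds with probability at most
$e^\eps2^{-k}$.
\end{enumerate}
We construct a sharing scheme that resembles the first when $\varphi$ is
unsatisfiable and the second when $\varphi$ is satisfiable. A satisfying
assignment names a small set of positions at which the secret can be changed. The
shares can be generated without knowing whether such a set exists.

Now take any program with a privacy proof, and run it on a few freshly generated
databases. If it recovers their secrets, then $\varphi$ is almost certainly
unsatisfiable. This test only runs the program, so it applies to every rewriting.

\section{Programs, Tasks, and Verifiers}\label{sec:prelims}

\subsection{Program Model}

A \emph{database} is a tuple $x\in(\{0,1\}^\ell)^n$ of $n$ records. Two databases
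are \emph{adjacent} if they differ in at most one record. A \emph{program} is a
string $P$ that declares $n$ and $\ell$ and denotes a map from databases to
distributions on strings. We make two assumptions about the language. It contains
Boolean circuits with fair coins, which we call \emph{circuits}. It also has an
interpreter that samples $P(x)$ within statistical distance $\eta$ in time
$\poly(|P|,\log(1/\eta))$. Thus $|P|$ accounts for running time. Programs with
loops and discrete Laplace sampling fit this model once they carry a time bound
in unary.

\begin{definition}[Tasks]
A \emph{task} $T$ consists of a circuit that samples a database $x$, and a
deterministic circuit that decides whether an answer $y$ is acceptable for $x$.
We write $\suc(P,T)$ for the probability that $P(x)$ is acceptable for a sampled
$x$.
\end{definition}

Our lower bounds hold even for this average-case notion of success. Our private
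solutions are accurate on every database that the task can sample.

\subsection{Differential Privacy}

\begin{definition}[Differential privacy]
A program $P$ is $(\eps,\delta)$-DP if
$\Pr[P(x)\in E]\le e^\eps\Pr[P(x')\in E]+\delta$ for all adjacent $x,x'$ and all
sets $E$. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

Privacy is required on all databases, whether or not a task can sample them.
Iterating the definition gives \emph{group privacy}: if $x$ and $x'$ differ in at
most $\Delta$ records, then
\begin{equation}\label{eq:group}
\Pr[P(x)\in E]\le e^{\eps\Delta}\big(\Pr[P(x')\in E]+\Delta\delta\big).
\end{equation}

We will use a pure form of release by distance to instability~\cite{DL09}. For an
integer $k\ge1$, define
\[
\pi(0)=0,\qquad \pi(m)=2^{m-k-1}\ \ (1\le m\le k),\qquad
\pi(m)=1-2^{k-m-1}\ \ (m\ge k).
\]

\begin{lemma}[Stable release]\label{lem:release}
Let $\mrg$ map databases to nonnegative integers, changing by at most one between
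adjacent databases. When $\mrg(x)>0$, let $\omega_x$ be a distribution on
$\{0,1\}^k$. Suppose that $\omega_x=\omega_{x'}$ whenever $x,x'$ are adjacent and
both margins are positive. Consider the mechanism that samples $\omega_x$ with
probability $\pi(\mrg(x))$ and otherwise returns a uniform $k$-bit string. It is
$(\ln2)$-DP. If $\mrg(x)\ge2k$, it samples $\omega_x$ with probability at least
$1-2^{-k}$.
\end{lemma}

The short proof is in Appendix~\ref{app}.

\subsection{Verifiers}

\begin{definition}[Verifiers]
A \emph{claim} is a tuple $(P,\eps,\delta,1^t)$, where $e^\eps$ and $\delta$ are
given as rationals. It is \emph{true} if $P$ is $(\eps,\delta)$-DP, and its
\emph{cost} is its length. A \emph{verifier} is a set $\V$ of true claims for
which there is a polynomial-time Arthur--Merlin protocol that accepts each member
of $\V$ with probability at least $2/3$, and accepts each false claim with
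probability at most $1/3$.
\end{definition}

\begin{example}
Take any sound type checker, proof assistant, or automated tool. Let $\V$ contain
$(P,\eps,\delta,1^t)$ if, for some choice of annotations, the tool establishes
$(\eps,\delta)$-DP of $P$ within $t$ steps. This set is in $\mathsf{NP}$, so it is
a verifier. For the method of~\cite{AH18}, the annotations may include the
coupling strategy and the invariants. The bound $t$ includes the time that the
solver spends on the Horn clauses.
\end{example}

\begin{definition}[Extensional completeness]
A verifier $\V$ is \emph{extensionally complete at level $L(n)$} if there is a
polynomial $p$ with the following property. For every task $T$ on $n$ records and
every $(\ln2)$-DP circuit $M$ with $\suc(M,T)\ge2/3$, some claim
$(P,\eps,0,1^t)\in\V$ has cost at most $p(|T|+|M|)$, privacy level
$\eps\le L(n)$, and $\suc(P,T)\ge1/3$.
\end{definition}

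The program $P$ need not resemble $M$, and neither $P$ nor its proof has to be
easy to find.

\section{From Formulas to Codes}\label{sec:codes}

Our first step is a gap version of the nearest codeword problem, with weight
counted in blocks. The proof combines power-sum constraints~\cite{OAI26} with
Parvaresh--Vardy interpolation~\cite{PV05,GUV09}. We give it in full, and do not
claim this kind of hardness result as new.

\begin{lemma}[Gap codes]\label{lem:code}
For each $\gamma\in(0,1)$ there is a deterministic polynomial-time algorithm that
maps a 3-CNF $\varphi$ to matrices $A_1,\dots,A_n\in\F_2^{b\times d}$, a vector
$s\in\F_2^d$, and integers $\Delta\le n^\gamma$ and $G\in[n^{1-\gamma},n]$, where
$n\ge|\varphi|$. Writing $\wt(\kappa)$ for the number of $i$ with
$A_i\kappa\ne0$, the following hold.
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, some $\kappa\in\F_2^d$ has
$s^\top\kappa=1$ and $\wt(\kappa)\le\Delta$.
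\item[(b)] If $\varphi$ is unsatisfiable, every $\kappa\in\F_2^d$ with
$s^\top\kappa=1$ has $\wt(\kappa)\ge G$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parameters.}
Fix an integer $r\ge4/\gamma$. By adding unused variables, regard $\varphi$ as a
formula in $v\ge\max(|\varphi|,4r)$ variables. Let $h=v^r$, let $q$ be the least
power of two with $q\ge2hrv$, and set
\[
n=q^{r+1},\qquad \Delta=q,\qquad G=h^r .
\]
Then $\Delta\le n^\gamma$ and $G\le n$. Also $q<4hrv\le h^{1+2/r}$, so
$n\le h^{r+4}$ and $G\ge n^{r/(r+4)}\ge n^{1-\gamma}$.

Let $K=\F_q$ and let $\F=K(\xi)$ be an extension of degree $v$. In characteristic
two, these fields can be constructed in deterministic polynomial
time~\cite{Sho90}. Lagrange interpolation gives elements $\theta_a\in\F$, for
$a\in K$, such that
\begin{equation}\label{eq:lagrange}
Q(\xi)=\sum_{a\in K}\theta_aQ(a)\qquad
\text{for all }Q\in K[X]\text{ with }\deg Q<q .
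\end{equation}
For $j\in\{0,\dots,2h-2\}^r$ and $w\in K^r$, put
$\langle j\rangle=\sum_{l=0}^{r-1}j_lh^l$ and $w^j=\prod_lw_l^{j_l}$, with
$0^0=1$. The integers $\langle j\rangle$ range over $\{0,\dots,2G-2\}$. On
$\{0,\dots,h-1\}^r$, the map $j\mapsto\langle j\rangle$ is a bijection onto
$\{0,\dots,G-1\}$.

\emph{The code.}
Let $m$ range over subsets of $[v]$ of size at most three, and write
$z^m=\prod_{i\in m}z_i$. Each clause gives a polynomial $\sum_mc_mz^m$ over
$\F_2$ that vanishes exactly on the assignments that satisfy the clause. Take
unknowns $t_m(a,w)\in\F_2$ for $(a,w)\in K\times K^r$, and $M_m(J)\in\F$ for
$0\le J\le2G-2$. Impose the following equations, for all $j$ as above and all
$0\le J<G$:
\begin{align}
M_m(\langle j\rangle)&=\sum_{a,w}\theta_a\,t_m(a,w)\,w^j
 &&\text{for all }m,\label{eq:c1}\\
M_m(2J)&=M_m(J)^2&&\text{for all }m,\label{eq:c2}\\
M_m(J+1)&=\sum_{i=1}^v\xi^{i-1}M_{m\cup\{i\}}(J)
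 &&\text{for }|m|\le2,\label{eq:c3}\\
\sum_mc_mM_m(J)&=0&&\text{for each clause.}\label{eq:c4}
\end{align}
Squaring is $\F_2$-linear, so this is a homogeneous $\F_2$-linear system of
polynomial size. Identify its solution space with $\F_2^d$. The $n$ blocks are
indexed by the pairs $(a,w)$, and $A_{(a,w)}$ maps a solution to the vector
$(t_m(a,w))_m$. By~\eqref{eq:c2} with $J=0$, the value $M_\emptyset(0)$ lies in
$\F_2$. Let $s$ represent this linear functional.

\emph{Proof of (a).}
Let $z$ satisfy $\varphi$ and put $\zeta=\sum_iz_i\xi^{i-1}$. For $0\le l<r$, let
$Q_l\in K[X]$ be the polynomial of degree less than $v$ with
$Q_l(\xi)=\zeta^{h^l}$. Set $M_m(J)=z^m\zeta^J$. Set $t_m(a,w)=z^m$ if
$w=(Q_0(a),\dots,Q_{r-1}(a))$, and $t_m(a,w)=0$ otherwise. The polynomial
$\prod_lQ_l^{j_l}$ has degree less than $2hrv\le q$ and takes the value
$\zeta^{\langle j\rangle}$ at $\xi$. So \eqref{eq:lagrange}
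gives~\eqref{eq:c1}. Equations \eqref{eq:c2}--\eqref{eq:c4} hold by substitution.
This solution has $M_\emptyset(0)=1$ and exactly $q$ nonzero blocks.

\emph{Proof of (b).}
Take a solution with $M_\emptyset(0)=1$ and fewer than $G$ nonzero blocks. We
construct a satisfying assignment.

A polynomial over $K$ in $r$ variables, of degree less than $h$ in each, has $G$
coefficients. Hence some nonzero such polynomial $R=\sum_jR_jY^j$ has $R(w)=0$
for every nonzero block $(a,w)$. The univariate polynomial
$R^*(Z)=\sum_jR_jZ^{\langle j\rangle}$ is nonzero, of some degree $g<G$. Each
$J<G$ equals $\langle j'\rangle$ for some $j'\in\{0,\dots,h-1\}^r$, and
\eqref{eq:c1} gives
\begin{equation}\label{eq:rec}
\sum_jR_jM_m(\langle j\rangle+J)
=\sum_{a,w}\theta_a\,t_m(a,w)\,R(w)\,w^{j'}=0 .
\end{equation}
Since $M_\emptyset(0)=1$, this forces $g\ge1$.

Let $B=\overline{\F}[Z]/(R^*)$, where $\overline{\F}$ is the algebraic closure.
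Define linear maps $L_m:B\to\overline{\F}$ by $L_m(Z^J)=M_m(J)$ for $0\le J<g$.
The sequence $L_m(Z^J)$ also obeys the recurrence~\eqref{eq:rec}. Thus
$L_m(Z^J)=M_m(J)$ for all $J\le g+G-1$, and in particular for all $J\le2g$. Expand
any $f\in B$ in the basis $1,Z,\dots,Z^{g-1}$. Equations
\eqref{eq:c2}--\eqref{eq:c4} give
\begin{equation}\label{eq:functionals}
L_m(f^2)=L_m(f)^2,\qquad
L_m(Zf)=\sum_i\xi^{i-1}L_{m\cup\{i\}}(f),\qquad
\sum_mc_mL_m(f)=0,
\end{equation}
where the middle identity is for $|m|\le2$. By the first identity, each $L_m$
vanishes on nilpotent elements and takes values in $\F_2$ on idempotents.

By the Chinese remainder theorem, $1=\sum_\alpha e_\alpha$ in $B$, where $\alpha$
ranges over the roots of $R^*$, each $e_\alpha$ is idempotent, and each
$(Z-\alpha)e_\alpha$ is nilpotent. Since $L_\emptyset(1)=1$, we can choose
$\alpha$ with $L_\emptyset(e_\alpha)=1$. Put $\beta_m=L_m(e_\alpha)\in\F_2$ and
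$z_i=\beta_{\{i\}}$. The middle identity of~\eqref{eq:functionals}, with
$f=e_\alpha$, reads
\[
\alpha\beta_m=\sum_i\xi^{i-1}\beta_{m\cup\{i\}}\qquad(|m|\le2).
\]
For $m=\emptyset$ this says $\alpha=\sum_i\xi^{i-1}z_i$. Substitute this value of
$\alpha$, and recall that $1,\xi,\dots,\xi^{v-1}$ are linearly independent over
$\F_2$. We obtain $\beta_{m\cup\{i\}}=\beta_mz_i$ for all $|m|\le2$ and all $i$.
Hence $\beta_m=z^m$ for all $|m|\le3$. The last identity
of~\eqref{eq:functionals} now says that $z$ satisfies every clause.
\end{proof}

Increasing $v$ makes $n$ exceed any fixed constant. We assume below that this has
been done wherever an inequality needs $n$ to be large in terms of $\gamma$.

\section{From Codes to Private Tasks}\label{sec:tasks}

Fix the output of Lemma~\ref{lem:code} and an integer $k\ge1$. Let $W$ be a
symmetric $d\times d$ matrix with entries in the vector space $\F_2^k$. Define a
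database $x(W)$ and its secret by
\[
x(W)_i=A_iW,\qquad \secret(W)=s^\top Ws\in\F_2^k .
\]
This is the symmetric-matrix sharing scheme of Cramer, Damg{\aa}rd and
Maurer~\cite{CDM00}. In general, a record is any $b\times d$ array over $\F_2^k$,
so every string of $bdk$ bits is a record.

\subsection{Satisfiable Formulas Rule Out Privacy}

\begin{lemma}\label{lem:sat}
If $\varphi$ is satisfiable and $P$ is $(\eps,\delta)$-DP, then for a uniform
symmetric $W$,
\[
\Pr[P(x(W))=\secret(W)]\le e^{\eps\Delta}\big(2^{-k}+\Delta\delta\big).
\]
\end{lemma}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:code}(a). For $y\in\F_2^k$, let
$W_y=W+(\kappa\kappa^\top)y$, which adds $\kappa_i\kappa_jy$ to entry $(i,j)$.
Then $W_y$ is again uniform and symmetric, and $\secret(W_y)=\secret(W)+y$. The
databases $x(W_y)$ and $x(W)$ differ only at indices $i$ with $A_i\kappa\ne0$, and
there are at most $\Delta$ of these. By~\eqref{eq:group}, for every $y$ the
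success probability is
\[
\Pr[P(x(W_y))=\secret(W)+y]
\le e^{\eps\Delta}\big(\Pr[P(x(W))=\secret(W)+y]+\Delta\delta\big).
\]
Averaging over $y$ gives the bound.
\end{proof}

\subsection{Unsatisfiable Formulas Allow Efficient Privacy}

Let $x$ be an arbitrary database. Call a set $\{i,j\}$ of one or two indices a
\emph{conflict} if
\[
x_iA_j^\top\ne A_ix_j^\top .
\]
Transposing shows that this condition is symmetric in $i$ and $j$. A database
$x(W)$ has no conflicts, since both sides equal $A_iWA_j^\top$.

\begin{definition}[Margin and value]
Let $\nu(x)$ be the largest number of pairwise disjoint conflicts. Put
$D=\lfloor G/4\rfloor$ and $\mrg(x)=\max(0,D-\nu(x))$. Compute a largest family
of disjoint conflicts, and let $I(x)$ be the set of indices that it does not
cover. Solve $s=\sum_{i\in I(x)}A_i^\top u_i$ for vectors $u_i\in\F_2^b$, and set
\[
\val(x)=\sum_{i\in I(x)}u_i^\top x_is\ \in\F_2^k .
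\]
If there is no solution, set $\val(x)=0$.
\end{definition}

Both functions are computable in polynomial time, for every $\varphi$. Indeed, a
largest family of disjoint conflicts is a maximum matching, once each one-element
conflict $\{i\}$ is drawn as an edge from $i$ to a new vertex.

\begin{lemma}\label{lem:unsat}
Suppose that $\varphi$ is unsatisfiable.
\begin{enumerate}
\item[(a)] For every symmetric $W$, we have $\mrg(x(W))=D$ and
$\val(x(W))=\secret(W)$.
\item[(b)] If $x,x'$ are adjacent, then $|\mrg(x)-\mrg(x')|\le1$.
\item[(c)] If $x,x'$ are adjacent and both margins are positive, then
$\val(x)=\val(x')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We make two observations. First, if $I\subseteq[n]$ omits fewer than $G$ indices,
then $s=\sum_{i\in I}A_i^\top u_i$ has a solution. Otherwise linear duality would
give a vector $\kappa$ with $s^\top\kappa=1$ and $A_i\kappa=0$ for all $i\in I$,
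contradicting Lemma~\ref{lem:code}(b).

Second, suppose that $I$ contains no conflict of $x$, and let $u,u'$ be two
solutions supported on $I$. Then they give the same value:
\[
\sum_{i\in I}u_i^\top x_is
=\sum_{i,j\in I}u_i^\top x_iA_j^\top u'_j
=\sum_{i,j\in I}u_i^\top A_ix_j^\top u'_j
=\sum_{j\in I}s^\top x_j^\top u'_j
=\sum_{j\in I}{u'_j}^{\!\top}x_js .
\]
By maximality of the family, this applies to $I=I(x)$.

For (a), there are no conflicts, so $I(x(W))=[n]$ and the value is
$\sum_iu_i^\top A_iWs=s^\top Ws$.

For (b) and (c), suppose that $x$ and $x'$ agree outside index $i_0$. They have
the same conflicts among the other indices, and a disjoint family has at most one
member containing $i_0$. So $|\nu(x)-\nu(x')|\le1$, which gives (b).

If both margins are positive, the set $I=(I(x)\cap I(x'))\setminus\{i_0\}$ omits
at most $4(D-1)+1<G$ indices. By the first observation, it supports a solution
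$u$. By the second, this $u$ computes both $\val(x)$ and $\val(x')$. The two
databases agree on $I$, so the values are equal.
\end{proof}

\section{The Limits of Verification}\label{sec:main}

Throughout this section, fix a rational $\gamma\in(0,1/2)$ and apply
Lemma~\ref{lem:code} with parameter $\gamma/4$. Thus $\Delta\le n^{\gamma/4}$ and
$G\ge n^{1-\gamma/4}$.

\subsection{Extensional Completeness}\label{ssec:main}

Take $k=\lfloor D/2\rfloor$, so that $k\ge n^{1-\gamma/4}/10$. The task
$T_\varphi$ samples $x(W)$ for a uniform symmetric $W$, and accepts only the answer
$\val(x)$. The circuit $M_\varphi$ is the mechanism of Lemma~\ref{lem:release},
with $\omega_x$ the point mass at $\val(x)$. Its probabilities are dyadic with
$O(n)$ bits, so fair coins implement it exactly. Both $T_\varphi$ and $M_\varphi$
have size $\poly(n)$ and are computable from $\varphi$ in polynomial time.

\begin{theorem}[Private tasks without verifiable solutions]\label{thm:main}
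\leavevmode
\begin{enumerate}
\item[(a)] For every unsatisfiable $\varphi$, the circuit $M_\varphi$ is
$(\ln2)$-DP. On every database that $T_\varphi$ can sample, its answer is
acceptable with probability at least $1-2^{-n^{1-\gamma}}$.
\item[(b)] Suppose that $\coNP\not\subseteq\AM$. For every verifier $\V$ and every
polynomial $p$, there are infinitely many unsatisfiable $\varphi$ such that $\V$
contains no claim $(P,\eps,\delta,1^t)$ of cost at most $p(n)$ with
$\suc(P,T_\varphi)\ge1/p(n)$ and
\begin{equation}\label{eq:range}
\eps\le n^{1-\gamma},\ \delta=0
\qquad\text{or}\qquad
\eps\le n^{\gamma/2},\ \delta\le2^{-n^\gamma}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:release} and~\ref{lem:unsat}, because
$D\ge2k$ and $k\ge n^{1-\gamma}$.

For (b), suppose that such a claim exists for all but finitely many unsatisfiable
$\varphi$. We may take $p=p(n)$ to be a positive integer. In both ranges
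of~\eqref{eq:range}, the bound of Lemma~\ref{lem:sat} is
$2^{-\Omega(n^\gamma)}$. So for large $n$,
\begin{equation}\label{eq:check}
e^{\eps\Delta}\big(2^{-k}+\Delta\delta\big)\le\frac1{1000p}.
\end{equation}
Consider the following protocol for showing that $\varphi$ is unsatisfiable.
\begin{enumerate}
\item Merlin sends a claim $(P,\eps,\delta,1^t)$ of cost at most $p$. Arthur
checks that $P$ has the input format of $T_\varphi$. He also
checks~\eqref{eq:check}, which is an inequality between rationals of polynomial
length.
\item They run the protocol of $\V$ on the claim, with its error reduced to
$1/100$ by parallel repetition.
\item Arthur draws $5p$ independent uniform symmetric matrices $W$. He runs $P$
on each $x(W)$, with sampling error at most $1/(1000p)$. He accepts if the earlier
checks passed and at least one run returns $\secret(W)$.
\end{enumerate}
Suppose that $\varphi$ is unsatisfiable and large enough. Merlin sends the assumed
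claim. By Lemma~\ref{lem:unsat}(a), each run succeeds with probability at least
$0.999/p$, so all of them fail with probability at most $e^{-4.99}<1/100$. Arthur
accepts with probability at least $0.98$.

Suppose that $\varphi$ is satisfiable. If Merlin's claim is false, it passes
step~2 with probability at most $1/100$. If it is true and passes step~1, then by
Lemma~\ref{lem:sat} each run succeeds with probability at most $2/(1000p)$. It
then passes step~3 with probability at most $1/100$.

The finitely many exceptional formulas can be built into the protocol. It has
public coins and a constant number of rounds, and every language with such a
protocol is in $\AM$~\cite{BM88}. Hence $\coNP\subseteq\AM$.
\end{proof}

The level $n^{1-\gamma}$ cannot be raised to $n$ for these tasks. A program may
return $\val(x)$ or a uniform $k$-bit string with equal probability. Every output
then has probability at least $2^{-k-1}$, which proves $(k+1)\ln2$-DP at once,
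and $k\le n/8$.

The complexity assumption cannot be weakened either.

\begin{theorem}[Characterization]\label{thm:iff}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\coNP\subseteq\AM$.
\item[(b)] Some verifier contains every claim $(P,\eps',0,1^t)$ in which $P$ is an
$\eps$-DP circuit, $t\ge1$, and $\eps'\ge\eps+2/t$.
\item[(c)] Some verifier is extensionally complete at level $n^{1-\gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (c) implies (a). To see that (b) implies (c),
take $P=M$, $t=7$ and $e^{\eps'}=2.7$.

Assume (a). Then the polynomial hierarchy is contained in $\AM$~\cite{BHZ87}. For
a circuit $P$, let $c(x,y)$ count the coin sequences on which $P(x)$ returns $y$.
By Stockmeyer's theorem~\cite{Sto83}, a deterministic algorithm with a
$\Sigma_2^p$ oracle computes, in time $\poly(|P|,t)$, an estimate satisfying
$c\le\tilde c\le(1+1/t)c$. Let $\V$ consist of the claims $(P,\eps',0,1^t)$ such
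that
\[
(1+1/t)\,\tilde c(x,y)\le e^{\eps'}\tilde c(x',y)
\quad\text{for all adjacent }x,x'\text{ and all }y .
\]
This condition implies $c(x,y)\le e^{\eps'}c(x',y)$, so every member of $\V$ is
true. If $P$ is $\eps$-DP, the left side is at most
$(1+1/t)^2e^\eps\tilde c(x',y)$, so the condition holds for $\eps'\ge\eps+2/t$.
Finally, $\V$ lies in the polynomial hierarchy, and hence in $\AM$.
\end{proof}

So allowing the programmer to rewrite, and to weaken the privacy level by a nearly
linear factor, does not change whether a complete verifier exists. For automatic
rewriting, we can assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ instead.

\begin{corollary}[No privacy-enforcing compiler]\label{cor:compiler}
Suppose that a polynomial-time algorithm maps every circuit $M$ on $n$ records to
an $n^{1-\gamma}$-DP program $P$ with the same input format. Suppose also that
whenever $M$ is $(\ln2)$-DP, $P(x)$ is within statistical distance $1/2$ of $M(x)$
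for all $x$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{corollary}

\begin{proof}
Compile $M_\varphi$ and run the result on $x(W)$. If $\varphi$ is unsatisfiable,
it returns $\secret(W)$ with probability at least $1/2-o(1)$, by
Theorem~\ref{thm:main}(a). Otherwise it does so with probability $o(1)$, by
Lemma~\ref{lem:sat}. Repeated trials distinguish the cases.
\end{proof}

\subsection{A Single Query of Sensitivity One}\label{ssec:laplace}

The tasks above have long answers. When $\eps$ is small, a single number is
enough. Take $k=1$, read $\val(x)$ as an integer in $\{0,1\}$, and define
\[
f_\varphi(x)=\val(x)\cdot\mrg(x).
\]

\begin{theorem}[The Laplace mechanism has no verifiable substitute]
\label{thm:laplace}
For unsatisfiable $\varphi$, the query $f_\varphi$ has sensitivity one and a
circuit of size $\poly(n)$. Suppose that $\coNP\not\subseteq\AM$. For every
verifier $\V$ and polynomial $p$, there are infinitely many unsatisfiable
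$\varphi$ such that $\V$ contains no claim $(P,\eps,\delta,1^t)$ of cost at most
$p(n)$ with $\eps,\delta\le n^{-\gamma}$ and
\[
\Pr\big[\,|P(x)-f_\varphi(x)|\le n^{1-\gamma}\big]\ge2/3\qquad\text{for all }x.
\]
\end{theorem}

\begin{proof}
Let $x,x'$ be adjacent. If both margins are positive, then
$|f_\varphi(x)-f_\varphi(x')|\le1$ by Lemma~\ref{lem:unsat}(b,c). Otherwise both
margins are at most one, and the same bound holds.

We have $f_\varphi(x(W))=D\cdot\secret(W)$ and $D/2>n^{1-\gamma}$. So comparing the
output of an accurate $P$ with $D/2$ recovers the secret with probability at least
$2/3$. For $\eps,\delta\le n^{-\gamma}$, the bound of Lemma~\ref{lem:sat} is
$1/2+o(1)$. Now repeat the proof of Theorem~\ref{thm:main}(b) with two changes. In
step~1, Arthur checks that this bound is at most $0.55$. In step~3, he compares
each output with $D/2$, and uses a constant number of trials to distinguish
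success probability at least $2/3$ from at most $0.55$.
\end{proof}

At $\eps=n^{-\gamma}$, the Laplace mechanism answers $f_\varphi$ with error
$O(n^\gamma)$. It even has the simplest winning coupling strategy, which makes its
one sample equal in the two runs. What remains is the side condition
$|f_\varphi(x)-f_\varphi(x')|\le1$. The theorem shows that a different program
cannot, in general, replace this condition with an easier one.

\subsection{Uniform Programs and Proofs of Any Length}\label{ssec:uniform}

In practice, one proof covers all input sizes, and its length is a constant. To
model this, define a \emph{uniform program} to be a clocked polynomial-time machine
that maps $1^\lambda$ to a program $P_\lambda$. Define a \emph{uniform task}
$(T_\lambda)$ in the same way. The program \emph{solves} the task if
$\suc(P_\lambda,T_\lambda)\ge2/3$ for all large $\lambda$. We use two conjectures.
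\begin{description}
\item[(D)] The acceptance probability of a circuit can be estimated within $1/10$
in deterministic polynomial time. This is the promise version of
$\mathsf{P}=\mathsf{BPP}$.
\item[(H)] For every sound and complete refutation system for 3-CNFs with a
polynomial-time checker, some sequence of unsatisfiable formulas
$\varphi_\lambda$, computable in time $\poly(\lambda)$, has no refutations of size
$\poly(\lambda)$. This is a form of the conjecture that no propositional proof
system is optimal~\cite{KP89}.
\end{description}

\begin{theorem}[No language captures efficient privacy]\label{thm:uniform}
Assume (D) and (H). Let $\mathcal P$ be a recursively enumerable set of uniform
programs such that, for every member and every $\lambda$, $P_\lambda$ is
$n^{1-\gamma}$-DP, where $n$ is its number of records. Then some uniform task is
solved by a uniform $(\ln2)$-DP program, but by no member of $\mathcal P$.
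\end{theorem}

\begin{proof}
Define a refutation system as follows. A refutation of $\varphi$ is either its
truth table, or consists of an initial segment of the enumerating computation that
lists a member of $\mathcal P$, a string $1^\lambda$, and that member's computation
of $P_\lambda$. In the second case, the checker verifies both computations and the
input format of $P_\lambda$. It uses (D), applied to the interpreter with sampling
error $1/100$, to estimate $\Pr[P_\lambda(x(W))=\secret(W)]$ within $0.11$, with
$k$ as in \S\ref{ssec:main}. It accepts if the estimate exceeds $1/2$.

For satisfiable $\varphi$, Lemma~\ref{lem:sat} bounds this probability by $1/3$.
So the system is sound, and truth tables make it complete. Take the sequence
$\varphi_\lambda$ given by (H). The uniform task $(T_{\varphi_\lambda})$ is solved
by $(M_{\varphi_\lambda})$. If a member of $\mathcal P$ solved it, then every large
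$\lambda$ would give a refutation of $\varphi_\lambda$ of size $\poly(\lambda)$,
contrary to (H).
\end{proof}

For example, $\mathcal P$ may be the set of uniform programs that ZFC proves
private at this level, provided that ZFC is sound for such statements.

\section{A Task Without Efficient Coupling Strategies}\label{sec:couplings}

The preceding lower bounds come from side conditions that are true but hard to
prove. One might hope that coupling strategies are extensionally complete when an
oracle discharges the side conditions. We show that this fails for efficiently
computable strategies, using a task with one round of interaction.

\subsection{Efficient Couplings}

An \emph{online program} reads a database $x$, outputs $a$, reads a public
challenge $e$, and outputs $z$. Its privacy is the privacy of $(a,z)$ for every
fixed $e$. A \emph{run} is the list of values that it samples, and $\rho_{x,e}$
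denotes the distribution of runs. In this section, ``efficient'' means of size
$\poly(\lambda)$, for a security parameter $\lambda$. We ignore negligible sampling
errors, which add only negligible terms below.

\begin{definition}[Efficient couplings]\label{def:efficient}
An \emph{efficient $(\eps,\delta)$-coupling} is an efficient randomized algorithm
that takes adjacent $x,x'$, a challenge $e$, and a run $r\sim\rho_{x,e}$, and
returns a run $r'$ on $(x',e)$. For all $x,x',e$, it must satisfy two conditions:
\begin{enumerate}
\item the outputs of $r$ and $r'$ differ with probability at most $\delta$; and
\item $\Pr[r'\in E]\le e^\eps\rho_{x',e}(E)+\delta$ for every set $E$ of runs.
\end{enumerate}
\end{definition}

We recall the strategies of~\cite{AH18}. A variable approximate coupling of
distributions $\mu_1,\mu_2$ has witnesses $\mu_L,\mu_R$ on pairs of samples. The
first marginal of $\mu_L$ is $\mu_1$, and the second marginal of $\mu_R$ is at most
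$\mu_2$. Each pair $(y,y')$ in their supports has a cost $c$ with
$\mu_L(y,y')\le e^c\mu_R(y,y')$. For each output $j$, a strategy chooses such a
coupling at every sampling statement, as a function of the two current states. It
is \emph{winning} if coupled runs reach the same sampling statements, the total
cost is at most $\eps$, and the second run outputs $j$ whenever the first does.

Call a strategy \emph{efficient} if, given $j$, the two states and $y$, one can
efficiently sample $y'$ with probability $\mu_L(y,y')/\mu_1(y)$. In the null, shift
and choice couplings of~\cite{AH18}, $y'$ is $y$ plus an offset. Strategies built
from them are efficient whenever their guards and offsets are efficiently
computable.

\begin{lemma}[From strategies to efficient couplings]\label{lem:strategy}
An efficient online program with an efficient winning strategy of cost $\eps$ has
an efficient $(\eps,0)$-coupling.
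\end{lemma}

The proof is in Appendix~\ref{app}. Definition~\ref{def:efficient} is more
permissive than a strategy, since it may inspect the whole first run and need not
keep the two runs synchronized.

\subsection{The Task}

Fix a family of groups $\langle g\rangle$ of prime order $Q\ge2^\lambda$, with
efficient operations and membership tests. We assume that efficient algorithms
compute the discrete logarithm of a uniform element only with negligible
probability. This gives a one-way function, and hence a stateless signature scheme
that is unforgeable under chosen-message attack~\cite{Rom90}.

A \emph{key} is a pair $K=(\mathit{vk},h)$ of a verification key and a group
element. A record is \emph{valid for $K$} if it has the form $(K,u,\sigma)$, where
$\sigma$ is a valid signature on $u\in\{0,1\}^\lambda$.

We use the standard three-message proof of possession of a valid record. The
prover commits to each wire value $w$ of the signature-verification circuit with a
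Pedersen commitment $h^wg^\tau$, for uniform $\tau$~\cite{Ped91}. It then proves
that the committed values respect every gate and give output one, by AND/OR
composition of proofs of knowledge of discrete logarithms~\cite{CDS94}. A
transcript is $(a,e,z)$, where $a$ includes the commitments and
$e\in\mathbb Z_Q$. We need these standard properties.
\begin{description}
\item[Completeness.] An honest prover with a valid record is always accepted.
\item[Perfect witness indistinguishability.] For every $K$ and $e$, the
distribution of $(a,z)$ is the same for all records valid for $K$.
\item[Special soundness.] Two accepting transcripts with the same $a$ and
different challenges efficiently yield a validly signed pair $(u,\sigma)$, together
with openings of the corresponding commitments in $a$ to its bits.
\end{description}
Let $k=\poly(\lambda)$ be the length of $(a,z)$.

The task is as follows. Generate a fresh key $K$, with $h$ uniform. The database
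holds $n$ valid records with independent uniform messages $u_1,\dots,u_n$. The
program outputs $a$, receives a uniform $e$, and outputs $z$. It succeeds if
$(a,e,z)$ is accepted under $K$.

\begin{theorem}[Efficient privacy without efficient couplings]\label{thm:crypto}
For every polynomial $n\ge4k$, an efficient $(\ln2)$-DP online program succeeds at
this task with probability at least $1-2^{-k}$.

Assume that discrete logarithms are hard. Let $n$ and $e^\eps$ be polynomially
bounded in $\lambda$, and let $\delta\le1/(10n)$. Then every efficient online
program with an efficient $(\eps,\delta)$-coupling succeeds with probability less
than $1/2$ for all large $\lambda$. In particular, this holds for programs with an
efficient winning coupling strategy of cost $O(\log\lambda)$.
\end{theorem}

\begin{proof}
\emph{The private solution.}
Let $c(x)$ be the largest number of records valid for a single key, and put
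$\mrg(x)=\max(0,c(x)-\lceil n/2\rceil)$. Adjacent databases with positive margins
have the same most frequent key, since otherwise one of them would have more than
$n$ records. Let $\omega_x$ be the distribution of $(a,z)$ produced by the honest
prover with the first record valid for that key. By witness indistinguishability,
Lemma~\ref{lem:release} applies for every $e$. The program chooses between proving
and returning random strings before it outputs $a$, so it is online. On the task's
databases, the margin is $\lfloor n/2\rfloor\ge2k$.

\emph{An extractor.}
Suppose that $P$ has an efficient $(\eps,\delta)$-coupling and succeeds with
probability at least $1/2$ for infinitely many $\lambda$. Let
$N=\lambda n\lceil e^\eps\rceil$. Given an accepting run, return to the state just
after $a$ was output. Continue from that state $N$ times, with fresh challenges and
fresh samples. If some continuation is accepted with a challenge different from the
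original one, apply special soundness to extract a message and its openings.

For any fixed key and database, a fresh run with a uniform challenge is accepting
but defeats the extractor with probability at most $1/Q+1/N$. To see this, let
$\beta$ be the acceptance probability given the state, and put
$\beta'=\max(0,\beta-1/Q)$. Each continuation works with probability at least
$\beta'$, and
\[
\beta(1-\beta')^N\le1/Q+\beta'(1-\beta')^N\le1/Q+1/N .
\]

\emph{Opening a commitment twice.}
Given a uniform group element $h$, generate signature keys and a database $x$ as in
the task. Draw $e$ and a run $r\sim\rho_{x,e}$, and try to extract a message $u$.
Choose $i\in[n]$ uniformly, and let $x'$ be $x$ with record $i$ replaced by zeros.
Use the coupling to obtain a run $r'$ on $(x',e)$, and try to extract a message
$u'$ from it.

By unforgeability, an extracted $u$ lies outside $\{u_1,\dots,u_n\}$ with
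negligible probability. So the event that $r$ is accepting and $u=u_i$ has
probability at least $(1/2-o(1))/n$.

Say that a run on $x'$ is \emph{bad} if it is accepting and the extractor either
fails on it or returns $u_i$. The message $u_i$ is independent of $(K,x',e)$. So a
fresh run on $x'$ is bad with probability at most $1/Q+1/N+2^{-\lambda}$. For fixed
$(K,x,i,e)$, the probability of being bad, over the extractor's coins, is a
$[0,1]$-valued function of the run. The second condition of
Definition~\ref{def:efficient} extends to such functions by integrating over their
level sets. Averaging over $(K,x,i,e)$, we find that $r'$ is bad with probability
at most
\[
e^\eps\big(1/Q+1/N+2^{-\lambda}\big)+\delta=\delta+o(1/n).
\]

The outputs of $r$ and $r'$ differ with probability at most $\delta$. Hence, with
probability at least $(1/2-o(1))/n-2\delta\ge(0.3-o(1))/n$, the two runs have the
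same first message, both extractions succeed, and $u'\ne u$. Some commitment in $a$
has then been opened to both bits, so $g^\tau=hg^{\tau'}$ for known $\tau,\tau'$.
This gives $\log_gh=\tau-\tau'$, contradicting the assumption.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Formal Verification of Differential Privacy.}
Our starting point is the synthesize-and-verify method of Albarghouthi and
Hsu~\cite{AH18}, which builds on approximate couplings~\cite{BGGHS16} and randomness
alignments~\cite{ZK17}. Later work gives decision procedures for restricted
classes~\cite{BCJSV20,CSV21} and verifies privacy at the level of
bits~\cite{SH26}. Our results do not conflict with completeness theorems for
restricted classes of programs. The hardness results closest to
ours~\cite{GNP20,BGG22,BCJSV20} concern a given program. We know of no earlier
result that excludes short privacy proofs for all efficient solutions of a task that
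has an efficient private solution.

\paragraph{Enforcing Privacy for Untrusted Code.}
Jha and Raskhodnikova~\cite{JR13} introduced local Lipschitz filters for this
purpose. Linder, Raskhodnikova, Smith and Steinke~\cite{LRSS25} give upper and lower
bounds for general black-box wrappers. Their lower bounds are unconditional and count
queries. Corollary~\ref{cor:compiler} and Theorem~\ref{thm:laplace} are conditional
counterparts in which the code is available.

\paragraph{Codes, Secret Sharing, and Proof Complexity.}
Hardness of approximating the nearest codeword goes back to Arora, Babai, Stern and
Sweedyk~\cite{ABSS97}. Encoding an assignment in tables whose power sums obey linear
constraints is the idea behind the polynomial-factor hardness announced by
OpenAI~\cite{OAI26}, which we cite from memory. The exponent in
Lemma~\ref{lem:code} may also be known. The passage from $R$ to $R^*$ is due to
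Parvaresh and Vardy~\cite{PV05}, and we use it as Guruswami, Umans and
Vadhan~\cite{GUV09} do. The symmetric sharing and its pairwise checks come
from~\cite{CDM00}. Our contribution is to combine these tools into a task whose
private solvability encodes unsatisfiability. Ilango~\cite{Ila25} uses the absence of
optimal proof systems for a different purpose in cryptography.

\paragraph{Cryptographic Separations.}
Signed records are a standard way to prove hardness of private synthetic
data~\cite{DNRRV09,UV11}. Bun, Chen and Vadhan~\cite{BCV16} combine them with
witness-indistinguishable proofs to separate computational from statistical privacy,
and the task of \S\ref{sec:couplings} is modeled on theirs. Our task has an efficient
solution with pure statistical privacy. The hardness lies in computing a coupling, for
every efficient solution.

\section{Conclusions and Future Work}\label{sec:conclusion}

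Unless $\coNP\subseteq\AM$, requiring a short privacy proof reduces the set of tasks
that can be solved efficiently. This holds for every sound proof system, even if the
proof may establish a much weaker privacy level. If discrete logarithms are hard, then
requiring an efficient coupling strategy also reduces the set of efficiently solvable
interactive tasks.

Our tasks come from reductions, and we have not shown that any task of practical
interest behaves this way. Finding one is the main open problem. Two parameter and
model questions also remain. Our lower bounds for general verifiers do not cover
constant $\eps$ together with inverse-polynomial $\delta$. And
Theorem~\ref{thm:crypto} uses interaction in order to rewind the program, so we leave
open whether a noninteractive task has the same property under a comparable assumption.

\begin{thebibliography}{99}\small
\bibitem{AH18} A.~Albarghouthi and J.~Hsu. Synthesizing coupling proofs of
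differential privacy. \emph{POPL}, 2018. arXiv:1709.05361.
\bibitem{ABSS97} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of
approximate optima in lattices, codes, and systems of linear equations. \emph{JCSS},
1997.
\bibitem{BM88} L.~Babai and S.~Moran. Arthur--Merlin games: a randomized proof
system, and a hierarchy of complexity classes. \emph{JCSS}, 1988.
\bibitem{BCJSV20} G.~Barthe, R.~Chadha, V.~Jagannath, A.~P. Sistla, and
M.~Viswanathan. Deciding differential privacy for programs with finite inputs and
outputs. \emph{LICS}, 2020.
\bibitem{BGGHS16} G.~Barthe, M.~Gaboardi, B.~Gr\'egoire, J.~Hsu, and P.-Y. Strub.
Proving differential privacy via probabilistic couplings. \emph{LICS}, 2016.
\bibitem{BHZ87} R.~Boppana, J.~H{\aa}stad, and S.~Zachos. Does co-NP have short
interactive proofs? \emph{Information Processing Letters}, 1987.
\bibitem{BCSZ18} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik. Private algorithms can
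always be extended. arXiv:1810.12518, 2018.
\bibitem{BCV16} M.~Bun, Y.-H. Chen, and S.~Vadhan. Separating computational and
statistical differential privacy in the client-server model. \emph{TCC}, 2016.
\bibitem{BGG22} M.~Bun, M.~Gaboardi, and L.~Glinskih. The complexity of verifying
Boolean programs as differentially private. \emph{CSF}, 2022.
\bibitem{CSV21} R.~Chadha, A.~P. Sistla, and M.~Viswanathan. On linear time
decidability of differential privacy for programs with unbounded inputs. \emph{LICS},
2021.
\bibitem{CDM00} R.~Cramer, I.~Damg{\aa}rd, and U.~Maurer. General secure multi-party
computation from any linear secret-sharing scheme. \emph{EUROCRYPT}, 2000.
\bibitem{CDS94} R.~Cramer, I.~Damg{\aa}rd, and B.~Schoenmakers. Proofs of partial
knowledge and simplified design of witness hiding protocols. \emph{CRYPTO}, 1994.
\bibitem{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics.
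\emph{STOC}, 2009.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to
sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DNRRV09} C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum, and S.~Vadhan. On the
complexity of differentially private data release. \emph{STOC}, 2009.
\bibitem{GNP20} M.~Gaboardi, K.~Nissim, and D.~Purser. The complexity of verifying
loop-free programs as differentially private. \emph{ICALP}, 2020.
\bibitem{GUV09} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and
randomness extractors from Parvaresh--Vardy codes. \emph{JACM}, 2009.
\bibitem{Ila25} R.~Ilango. G\"odel in cryptography: effectively zero-knowledge proofs
for NP with no interaction, no setup, and perfect soundness. \emph{FOCS}, 2025.
\bibitem{JR13} M.~Jha and S.~Raskhodnikova. Testing and reconstruction of Lipschitz
functions with applications to data privacy. \emph{SIAM J. Comput.}, 2013.
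\bibitem{KP89} J.~Kraj\'{\i}\v{c}ek and P.~Pudl\'ak. Propositional proof systems, the
consistency of first order theories and the complexity of computations.
\emph{J. Symbolic Logic}, 1989.
\bibitem{LRSS25} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately
evaluating untrusted black-box functions. \emph{STOC}, 2025.
\bibitem{OAI26} OpenAI. Announcement of polynomial-factor hardness for the closest
vector and nearest codeword problems, 2026. Cited from memory; no result of it is
assumed here.
\bibitem{PV05} F.~Parvaresh and A.~Vardy. Correcting errors beyond the
Guruswami--Sudan radius in polynomial time. \emph{FOCS}, 2005.
\bibitem{Ped91} T.~Pedersen. Non-interactive and information-theoretic secure
verifiable secret sharing. \emph{CRYPTO}, 1991.
\bibitem{RP10} J.~Reed and B.~Pierce. Distance makes the types grow stronger.
\emph{ICFP}, 2010.
\bibitem{Rom90} J.~Rompel. One-way functions are necessary and sufficient for secure
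signatures. \emph{STOC}, 1990.
\bibitem{Sho90} V.~Shoup. New algorithms for finding irreducible polynomials over
finite fields. \emph{Mathematics of Computation}, 1990.
\bibitem{Sto83} L.~Stockmeyer. The complexity of approximate counting. \emph{STOC},
1983.
\bibitem{SH26} Z.~Susag and J.~Hsu. Verifying $\eps$-differential privacy bit by bit.
arXiv:2611.41787, 2026.
\bibitem{UV11} J.~Ullman and S.~Vadhan. PCPs and the hardness of generating private
synthetic data. \emph{TCC}, 2011.
\bibitem{ZK17} D.~Zhang and D.~Kifer. LightDP: towards automating differential privacy
proofs. \emph{POPL}, 2017.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:release}]
On a database $x$ with margin $m$, the output $y$ has probability
\[
(1-\pi(m))\,2^{-k}+\pi(m)\,\omega_x(y).
\]
Consider passing from $m$ to $m+1$. For $1\le m<k$, the value $\pi$ doubles while
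$1-\pi$ stays in $[1/2,1]$. For $m\ge k$, the value $1-\pi$ halves while $\pi$ stays
in $[1/2,1]$. So if two adjacent databases both have positive margins, each term
changes by a factor of at most two.

If both margins are zero, the distributions are equal. If the margins are zero and
one, the first probability is $2^{-k}$. Since $\pi(1)=2^{-k}$, the second lies between
$(1-2^{-k})2^{-k}$ and $2\cdot2^{-k}$, which is within a factor of two of the first.
Finally, $1-\pi(m)\le2^{-k-1}$ for $m\ge2k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strategy}]
Given a run $r=(y_1,\dots,y_t)$ on $(x,e)$, compute its output $j$. Replay it beside a
run on $(x',e)$, following the strategy for $j$. At the $i$th sampling statement, draw
$y_i'$ with probability $\mu_L^{(i)}(y_i,y_i')/\mu_1^{(i)}(y_i)$. Since the strategy is
winning, $r'=(y_1',\dots,y_t')$ is a complete run with output $j$. This gives the first
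condition of Definition~\ref{def:efficient}.

The pair $(r,r')$ occurs with probability
\[
\prod_i\mu_L^{(i)}(y_i,y_i')\le e^\eps\prod_i\mu_R^{(i)}(y_i,y_i').
\]
Fix $r'$. This also fixes $j$, so all pairs that contribute to the probability of $r'$
use the same strategy. The witness $\mu_R^{(i)}$ depends only on the earlier samples of
the two runs. Its second marginal is at most $\mu_2^{(i)}$, which depends only on the
earlier samples of $r'$. Summing the right side over $y_t$, then over $y_{t-1}$, and so
on, gives at most $e^\eps\prod_i\mu_2^{(i)}(y_i')=e^\eps\rho_{x',e}(r')$. This is the
second condition.
\end{proof}

\end{document}
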